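# COOPERATIVE DELAYS AND PERSISTENT OSCILLATIONS IN ROUTING BY RUNNING AVERAGES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Borkar and Touati argue that running averages of route delays converge when the mean delays are a cooperative function of these averages. We ask which routing rules have this property, among those that depend only on the current averages, are continuous almost everywhere, and give each route a probability bounded away from zero. With three or more routes and nondegenerate noise, almost sure convergence holds for all smooth cooperative mean delays with hyperbolic equilibria if and only if the rule is almost everywhere constant. For every other such rule, including ε-greedy and logit routing, we construct mean delays under which the estimates and the time-averaged flows oscillate forever with positive probability. For small noise this probability can be made arbitrarily close to one. With two routes, or with a unique equilibrium, the estimates converge under every rule in the class.

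**Key words** delay based routing; asynchronous stochastic approximation; local clocks; monotone dynamics; relaxation oscillations

## 1 Introduction

Borkar and Touati [6] study routing based on running averages of observed delays. Their main modelling assumption is that a higher estimate for one route raises the mean delay on the others. The associated o.d.e. is then cooperative, so almost all its solutions converge by Hirsch's theorem [9]. Lemma 2 of [6] concludes that the estimates converge, and the Wardrop property of the flows is deduced from this.

For synchronous iterations such conclusions are theorems of Benaïm [2] and Benaïm and Faure [3]. A running average, however, is updated only when its route is used. The reduction to a single o.d.e. [4], [14] requires every route to be used with positive frequency and the local clocks to be asymptotically balanced. Probing all routes secures the first condition. One might hope that cooperativity, perhaps with a gentler rule than the greedy one, takes care of the rest.

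We show that it does not. With three or more routes, every a.e. continuous rule that probes all routes at a rate bounded below, and depends on the current estimates alone, oscillates for some cooperative mean delays, unless it ignores the estimates (Theorem 1). Its dependence on them may be arbitrarily weak. The number of routes, the exception for constant rules and the probability of failure are all best possible (Theorem 2). These results concern the abstract delay model of [6], with its hyperbolicity assumption imposed at the equilibria, where [6] uses it.

The closest counterexamples we know come from reinforcement learning. Nonuniform updates can cause suboptimal limits [11] or cycles [7] in Monte Carlo policy iteration, and coarse Q-learning with visit-count stepsizes can fail to converge [8]. These concern particular learning algorithms. Here the mean field must be smooth and strictly cooperative, so that it has no attracting cycle of its own, and the sampling rule is arbitrary and given in advance.

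Section 2 sets up the model. Section 3 constructs the oscillation, Section 4 proves the matching convergence results, and Section 5 comments on their scope.

## 2 The adaptation scheme

There are $N$ routes, and delays lie in $[0,\Delta]$. We neglect the lag between a transmission and its ack. Packet $n$ takes route $J_n$ and reports delay $\zeta_n$, and $\mathcal F_n$ is the history up to then. We use the sup norm, and $x\ll x'$ means $x_i<x'_i$ for all $i$.

1. *Delay estimation:* Let $\eta_i(n)$ count those of the first $n$ packets that took route $i$. Let $\gamma_i(n)$ be the average of their delays, or $0$ if there are none.

2. *The routing scheme:* We have $P(J_{n+1}=i\mid\mathcal F_n)=\pi_i(\gamma(n))$. A *rule* is a Borel map $\pi$ from $[0,\Delta]^N$ to probability vectors that is continuous at Lebesgue-a.e. point and satisfies $\pi_i\ge p_0$ for some $p_0>0$. It is *responsive* if it is not a.e. constant.

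The greedy rule of [6], mixed with uniform probing at any rate $\varepsilon\in(0,1)$, is responsive. So is the logit rule $\pi_i(x)\propto e^{-\beta x_i}$ for any $\beta>0$. We assume:

**(A1)** Given $\mathcal F_n$ and $J_{n+1}$, the delay $\zeta_{n+1}$ has a positive density on $(0,\Delta)$ and variance at least a constant $\sigma^2>0$.

**(A2)** $E[\zeta_{n+1}\mid\mathcal F_n,J_{n+1}=i]=F_i(\gamma(n))$, where $F:\mathbb R^N\to(0,\Delta)^N$ is smooth and $\partial F_i/\partial x_j>0$ for $i\ne j$.

Put $h(x)=F(x)-x$ and $H=\{x:h(x)=0\}$.

**(A3)** For $x\in H$, the matrix $Dh(x)$ has no eigenvalue on the imaginary axis.

Thus $H$ is finite. Scaled beta distributions realize (A1) for any such $F$, with variances as small as desired.

**Remark** In [6] the spectral condition is written for all $x$, although the analysis allows several equilibria, some of them unstable. Imposed everywhere, it gives $\det(-Dh)$ a constant sign. Since $-h$ has degree one on the cube, $H$ is then a single point. Theorem 2 proves convergence in that case.

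Define the noise $\xi_{n+1}=\zeta_{n+1}-F_{J_{n+1}}(\gamma(n))$ and the *local clocks* $\tau_i(n)=\sum_{k=1}^{\eta_i(n)}1/k$. With $\nabla\tau_i(n)=\tau_i(n+1)-\tau_i(n)$,

$$\gamma_i(n+1)-\gamma_i(n)=\big(h_i(\gamma(n))+\xi_{n+1}\big)\nabla\tau_i(n).\tag{1}$$

## 3 Oscillation analysis

Let $N\ge3$ and let $\pi$ be responsive. We arrange three routes in a ring, each following its predecessor with hysteresis. A rising front and a falling front travel around it. If the clocks agreed, the falling front would lose a fixed time on each revolution and the wave would die out, much as in the neural rings of [10].

The motion is too small for the rule to notice, except that route 1 makes a visible excursion while it waits for the falling front. The excursion shifts the clocks of routes 1 and 3 against each other. A long wait then lets the front gain time, which sustains the wave.

We first locate the excursion. We may reflect all delays by $x\mapsto\Delta-x$. This preserves (A1)–(A3) and changes the initial estimates to $\Delta$. The construction will allow either initial value.

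**Lemma 1** After relabelling the routes and possibly reflecting, the following holds for $\rho=\pi_3/\pi_1$. There are $m,\ell,M>0$ and continuity points $b,c\in(m,\Delta-m)^N$ of $\pi$ such that $c=b+(v\ell,0,\dots,0)$ with $v=m/8$, we have $\rho\le M$ on a neighbourhood of the segment $[b,c]$, and

$$\bar\rho:=\rho(b)+2\ell\,(M-\rho(b))<\rho(c).\tag{2}$$

**Proof** Join two points of the open cube by changing one coordinate at a time. By Fubini's theorem, for a.e. pair, all vertices of this path and a.e. point of each edge are continuity points of $\pi$. Since $\pi$ is responsive, it differs at the two ends of some such edge $\Lambda$, say in direction 1. Distinct probability vectors are not proportional, so some ratio $\pi_i/\pi_1$ differs as well. Call this index 3.

Fix $m$ with $\Lambda\subset(m,\Delta-m)^N$, and let $\Lambda'$ be the set of continuity points on $\Lambda$. We need $b,c\in\Lambda'$ with

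$$\frac{\rho(c)-\rho(b)}{|c-b|}>\frac{2(M-\rho(b))}{v}.$$

If $\rho$ is not Lipschitz on $\Lambda'$, such a pair exists with $M=1/p_0$.

Otherwise $\rho|_{\Lambda'}$ extends to a nonconstant Lipschitz function on $\Lambda$, which has a nonzero derivative at some $z\in\Lambda'$. Let $z'\to z$ in $\Lambda'$, and take $\{b,c\}=\{z,z'\}$ with $\rho(b)<\rho(c)$. Let $M$ be the supremum of $\rho$ on the ball of radius $2|z-z'|$ about $z$. The left side has a positive limit and the right side tends to zero.

Finally, reflect if $c_1<b_1$. □

Since $\rho(b)\le\bar\rho<\rho(c)$, we can fix $a,\theta>0$ with

$$\log\frac{\bar\rho}{\rho(b)}\le a-2\theta,\qquad \log\frac{\rho(c)}{\rho(b)}\ge a+2\theta.\tag{3}$$

*The mean delays.* Let $L$ be a large integer. In this section $O(\cdot)$ and $o(1)$ refer to $L\to\infty$ and are uniform in time.

For $i\le3$ we use coordinates $y_i=\psi_i(x_i)$. For $i=2,3$, set $\psi_i(u)=8L+L^2(u-b_i)$. Define $\psi_1$ by the same formula for $u\le b_1$, and continue it smoothly so that

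$$\psi_1'(u)=1/v\ \text{ for }u\ge b_1+L^{-3},\qquad 1/v\le\psi_1'\le L^2,\qquad \psi_1''=O(L^5).$$

Then $\psi_1(c_1)=8L+\ell+O(1/L)$. Define top levels and lower thresholds by

$$T_1=8L+\ell,\quad T_2=T_3=8L,\qquad B_1=2L+\ell-a,\quad B_2=B_3=2L.$$

Let $s$ be smooth and nondecreasing, with $s(u)=\operatorname{sign}u$ for $|u|\ge1/L$. With indices modulo 3, put

$$g_i(y)=\frac{1-s(y_i-3L)}2\,s(y_{i-1}-6L)+\frac{1+s(y_i-3L)}2\,s(y_{i-1}-B_{i-1}),$$

$$G_i(y)=g_i(y)-s(y_i)-s(y_i-T_i).$$

We have $|g_i|\le1$ and $|G_i|\le3$. Reading each inequality with a margin $1/L$,

$$\begin{aligned}g_i&=+1&&\text{if }y_{i-1}>6L,\text{ or if }y_i>3L\text{ and }y_{i-1}>B_{i-1},\\ g_i&=-1&&\text{if }y_{i-1}<B_{i-1},\text{ or if }y_i<3L\text{ and }y_{i-1}<6L.\end{aligned}\tag{4}$$

Let $y^0=(4L,L/2,25L/4)$ and $x_i^0=\psi_i^{-1}(y_i^0)$. Take a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $[m,\Delta-m]$ and vanishes outside $[m/2,\Delta-m/2]$. Define $F_i^0=b_i$ for $i\ge4$, and

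$$F_i^0(x)=\chi(x_i)\Big(x_i+\frac{G_i(y)}{\psi_i'(x_i)}\Big)+(1-\chi(x_i))\,x_i^0,\qquad i\le3.$$

This map is smooth, takes values in $[m/8,\Delta-m/8]^N$, and has nonnegative off-diagonal derivatives.

We shall use any $F$ satisfying (A2), (A3) and

$$\sup|F-F^0|<L^{-4}.\tag{5}$$

To obtain one, add a small positive multiple of $\sum_j\arctan x_j$ to each component, which makes cooperativity strict. By Sard's theorem, adding a small constant vector makes all fixed points nondegenerate. Near each fixed point $z$, add a small multiple of $x-z$ times a bump function. This shifts the spectrum off the imaginary axis. If the multiple is small enough, it creates no new fixed points and preserves strict cooperativity.

Put $n_0=L^{10}$ and $y_i(n)=\psi_i(\gamma_i(n))$. Let $\mathcal A$ be the event that $\eta_i(n_0)\ge p_0n_0/2$ for all $i$ and $|\xi_n|\le L^{-4}$ for all $n\le n_0$. By (A1) and $\pi_i\ge p_0$, we have $P(\mathcal A)>0$.

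**Lemma 2** There is an event $\mathcal G\subset\mathcal A$, with $P(\mathcal G\mid\mathcal A)=1-o(1)$ uniformly in the delay laws, on which the following hold for all $n\ge n_0$.

(i) $\big|\eta_i(n)-\eta_i(n_0)-\sum_{k=n_0}^{n-1}\pi_i(\gamma(k))\big|\le n/L$ for all $i$.

(ii) $y(n_0)=y^0+O(\log L)$, and $|\gamma_i(n)-b_i|\le1/L$ for $i\ge4$.

(iii) For $i\le3$ and $n\le n'\le e^{20L}n$, as long as $\gamma_i$ stays in $[m,\Delta-m]$,

$$y_i(n')-y_i(n)=\sum_{k=n}^{n'-1}G_i(y(k))\nabla\tau_i(k)+O(1/L).\tag{6}$$

**Proof** Start two martingales at $n_0$, with increments $1\{J_{k+1}=i\}-\pi_i(\gamma(k))$ and $1\{J_{k+1}=i\}\xi_{k+1}$. By Azuma's inequality and a union bound, with conditional probability $1-o(1)$ both are bounded by $nL^{-2}$ in absolute value at all times $n\ge n_0$. This gives (i), hence $\eta_i(n)\ge p_0n/3$, and then the second part of (ii).

Since $\chi(0)=\chi(\Delta)=0$, on $\mathcal A$ the first sample of route $i\le3$ puts $\gamma_i$ within $2L^{-4}$ of $x_i^0$. Until $n_0$, each further sample moves $y_i$ by at most $4\nabla\tau_i$ while $\gamma_i$ is in the region where $\psi_i$ has slope $L^2$. The total is $O(\log L)$, so it stays in that region. This proves (ii).

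For (iii), apply Taylor's formula to (1). The error from (5) is at most $L^{-2}(20L+O(1))$. The second order terms sum to
$$O(L^5)\sum_{j>\eta_i(n_0)}j^{-2}=O(L^{-5}).$$
The martingale $\sum_{k\ge n_0}\psi_i'(\gamma_i(k))\xi_{k+1}\nabla\tau_i(k)$ has total variance $O(L^{-6})$. By Doob's inequality its partial sums stay within $1/L$ with conditional probability $1-o(1)$. □

From now on we argue pathwise on $\mathcal G$. We use four consequences of Lemma 2.

(a) *Clocks.* Up to Euler's constant, $\tau_i(n)=\log\eta_i(n)+o(1)$. In particular $\tau_i(n)=\log n+O(1)$. A single step moves $y_i$ by $O(L^{-8})$. Also,
$$p_0(n'-n)-2n'/L\le\eta_i(n')-\eta_i(n)\le n'-n,$$
so an interval of length $o(1)$ on one clock has length $o(1)$ on all.

(b) *Frequencies.* Suppose $e^{-L/5}n\ge n_0$, and $\gamma$ stays within $o(1)$ of $z\in\{b,c\}$ during $[e^{-L/5}n,n)$. Then $\eta(n)/n=\pi(z)+o(1)$, by (i) and continuity at $z$. Call $n$ *calm* if this supposition holds with $z=b$ and distance at most $9/L$. Between two calm times all clocks advance equally, up to $o(1)$.

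(c) *Motion.* We have $G_i\ge1$ for $y_i\le-1/L$, and $G_i\le-1$ for $y_i\ge T_i+1/L$. By (6), $y_i$ therefore remains within $O(1/L)$ of $[0,T_i]$. Thus $\gamma$ remains within $O(1/L)$ of $[b,c]$, and the proviso in (iii) always holds. If $g_i=+1$ throughout an interval $[n,n')$ as in (iii), then
$$y_i(n')=\min\{T_i,\ y_i(n)+\tau_i(n')-\tau_i(n)\}+O(1/L).$$
Indeed, $G_i$ is then at least 1 below $T_i-1/L$, at most 1 above $1/L$, and equal to $-1$ above $T_i+1/L$. Applying (6) from the last entrance into each of these regions gives the required bounds. Likewise, while $g_i=-1$, the coordinate descends at unit speed on its own clock until it rests at 0.

(d) *Turns.* When $y_{i-1}$ crosses a threshold at unit speed, its first and last visits within $1/L$ of that threshold are $o(1)$ apart on its clock, hence on all clocks. Meanwhile $y_i$ moves by $o(1)$. Up to errors $o(1)$, the resulting change of sign of $g_i$ is therefore instantaneous.

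Call $n$ *regular* if it is calm, $|y_1(n)-5L|\le1/L$, $y_2(n)\le1$, and its *lag* $D=y_3(n)-5L$ satisfies

$$2\ell+a-\theta\le D\le L/2.\tag{7}$$

**Lemma 3** For large $L$, on $\mathcal G$, each regular time $n$ is followed by a regular time $n'$ with $\log(n'/n)=18L+o(1)$. Its lag is

$$D'=D+a-\log\frac R{\rho(b)}+o(1),\tag{8}$$

where $R$ is the value of $\eta_3/\eta_1$ at a time between $n$ and $n'$.

**Proof** Put $t_i=\tau_i(\cdot)-\tau_i(n)$ and $d=D/L\in(0,1/2]$. We claim that the following turns occur in order. Clock readings and positions are correct up to $o(1)$, and $V$ is defined by the reading of $t_1$ at turn 2.

| Turn | Event | Clock readings | $y/L$ | Signs of $g$ afterwards |
|---|---|---|---|---|
| start | | $t_1=t_2=t_3=0$ | $(5,0,5+d)$ | $+,-,-$ |
| 1 | $y_1$ rises through $6L$ | $t_1=t_2=L$ | $(6,0,4+d)$ | $+,+,-$ |
| 2 | $y_3$ falls through $B_3$ | $t_3=3L+D,\ t_1=3L+V$ | $(8,2+d,2)$ | $-,+,-$ |
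| 3 | $y_2$ rises through $6L$ | $t_2=t_3=7L$ | $(4+d,6,0)$ | $-,+,+$ |
| 4 | $y_1$ falls through $B_1$ | $t_1=t_2=9L+V+a$ | $(2,8,2+d)$ | $-,-,+$ |
| 5 | $y_3$ rises through $6L$ | $t_3=t_1=13L$ | $(0,4+d,6)$ | $+,-,+$ |
| 6 | $y_2$ falls through $B_2$ | $t_2=t_3=15L+V+a$ | $(2+d,2,8)$ | $+,-,-$ |
| end | $y_1$ reaches $5L$ | $t_1=t_3=18L$ | $(5,0,5+d)$ | |

*Order of the turns.* The clocks differ by $O(1)$. As long as the signs are as listed, (c) and (d) give the listed positions, and the listed readings up to $O(1)$.

Along this motion, a route that turns upward passes $3L$ after clock time $3L+O(1)$, while its predecessor stays above $6L$ for at least $4L-O(1)$. A route that turns downward passes $3L$ after time $5L+O(1)$, while its predecessor stays below its lower threshold for at least $(6-d)L-O(1)$. Initially, $y_3$ passes $3L$ at time $(2+d)L+O(1)$, and $y_2$ reaches $B_2$ only at time $3L+O(1)$.

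All these margins are at least $L/2-O(1)$. By (4), there can be no first time at which a sign departs from the table.

*Turn 2.* Let $n^*$ be the first time after $n$ at which $y_1>8L$. All times from $n$ to $n^*$ are calm, which gives the readings at turn 1. Route 3 descends by $3L+D$ before turn 2. Let $R=\eta_3/\eta_1$ at that turn. By (a) and the calmness of $n$,

$$D=V+\log\frac R{\rho(b)}+o(1).\tag{9}$$

Suppose that $V\le2\ell$. We claim that $R\le\bar\rho+o(1)$. This is clear if turn 2 precedes $n^*$. Otherwise $t_1(n^*)=3L+o(1)$, so $\eta_1$ grows by a factor of at most $e^{2\ell+o(1)}$ between $n^*$ and turn 2. During this time $\pi_3\le M\pi_1$. Lemma 2(i) therefore gives
$$R\le\rho(b)+(M-\rho(b))(1-e^{-2\ell})+o(1)\le\bar\rho+o(1).$$
Now (3) and (9) give $D\le2\ell+a-2\theta+o(1)$, contrary to (7). Hence

$$V>2\ell.\tag{10}$$

In particular, route 1 has reached $T_1$ before turn 2.

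If $V\ge L/4$, then $\gamma=c+o(1)$ for a clock time of at least $L/4-O(1)$ before turn 2. Thus $R=\rho(c)+o(1)$ by (b), and (3) and (9) give

$$V+a\le D-2\theta+o(1).\tag{11}$$

*The remaining turns.* Route 1 is back below $8L$ at clock time $3L+D+O(1)$. Turns 3–6 and the end are therefore calm, and the clocks agree at each of them up to $o(1)$.

Each ascent from 0 to $6L$ takes clock time $6L$. The descent of route 1 from $T_1$ to $B_1$ takes $6L+a$, and that of route 2 from $T_2$ to $B_2$ takes $6L$. Routes 2 and 3 do start their descents from the top: they reach it at $t_2=9L$ and $t_3=15L$, and $V+a>2\ell$. This proves the remaining readings.

At the end, route 2 rests at 0, and route 3 has descended for time $3L-V-a+o(1)$. Hence $D'=V+a+o(1)$, which with (9) is (8). The lower bound in (7) for $D'$ follows from (10). The upper bound is immediate if $V<L/4$, and follows from (11) otherwise. Finally, $\log(n'/n)=t_1(n')+o(1)$, because both times are calm. □

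**Theorem 1** Let $N\ge3$, let $\pi$ be a responsive rule, and let $\delta>0$. There are a map $F$ as in (A2)–(A3) and a number $\Pi>0$ with the following property. For all delay laws with mean $F$ that satisfy (A1), with positive probability,

1. $\gamma(n)$ does not converge and does not approach $H$;
2. the flows $\eta(n)/n$ do not converge;
3. $\gamma(n)$ repeats the cycle of Lemma 3 forever, with starting times satisfying $|\log(n_{k+1}/n_k)-\Pi|\le\delta$.

This probability is at least $1-\delta$ if the conditional variances are small enough. The same holds for every admissible mean delay map sufficiently close to $F$ in the uniform norm.

**Proof** Take $L$ large, $F$ as in (5), and $\Pi=18L$. On $\mathcal G$, the signs at time $n_0$ are $(+,-,-)$. They persist until $y_1$ first reaches $5L$, which takes clock time $L+O(\log L)$. That time $n_1$ is regular, with lag $L/4+O(\log L)$. Lemma 3 now supplies $n_2,n_3,\dots$, proving the third claim.

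At regular times $h_1(\gamma)\ge L^{-2}-L^{-4}>0$, and in every cycle $\gamma_1$ moves from below $b_1$ to $c_1+o(1)$. This proves the first claim.

The lags are bounded, so (8) forces $R\ge e^{a/2}\rho(b)$ in infinitely many cycles. At regular times, $\eta_3/\eta_1\le e^{a/4}\rho(b)$. This proves the second claim.

We have $P(\mathcal G)>0$. For large $L$, we also have $P(\mathcal G\mid\mathcal A)\ge1-\delta/3$, and by Azuma's inequality the count condition in $\mathcal A$ fails with probability at most $\delta/3$. If the variances are at most $\delta L^{-18}/3$, Chebyshev's inequality gives the same bound for the noise condition. The last assertion holds because (5) is an open condition. □

## 4 Convergence analysis

Now let $N$ and the rule be arbitrary, and assume (A1)–(A3). Almost surely,
$$\eta_i(n)-\sum_{k<n}\pi_i(\gamma(k))=o(n),$$
and the $L^2$-bounded martingales $\sum_k\xi_{k+1}\nabla\tau_i(k)$ converge. Hence $\tau_i(n)\to\infty$ and

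$$\sup_{n'\ge n}\Big|\gamma_i(n')-\gamma_i(n)-\sum_{k=n}^{n'-1}h_i(\gamma(k))\nabla\tau_i(k)\Big|\longrightarrow0.\tag{12}$$

The set $K$ of limit points of $\gamma(n)$ is compact and connected.

**Lemma 4** Almost surely, the following hold.

(i) For each $z\in K$ and each $i$, there are $x,x'\in K$ with $x_i=x'_i=z_i$ and $h_i(x)\ge0\ge h_i(x')$.

(ii) If $h(z)\ll0$ and some point of $K$ is $\ll z$, then every point of $K$ is $\le z$. The same holds with all inequalities reversed.

(iii) Each point of $K$ starts a Lipschitz path in $K$ satisfying $\dot x_i=\lambda_i(t)h_i(x)$ a.e., with $p_0\le\lambda_i\le1/p_0$.

**Proof** (i) Suppose $h_i<0$ on $K\cap\{x_i=z_i\}$. Then for some $r>0$ and all large $n$, we have $h_i(\gamma(n))\le-r$ whenever $|\gamma_i(n)-z_i|\le r$. By (12), after a late visit near $z_i$, the coordinate leaves this band downward and never climbs back to $z_i-r/2$. This contradicts $z\in K$. The other sign is symmetric.

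(ii) By cooperativity and continuity, for small $r>0$ we have $h_i(x)<0$ whenever $x\le z$ and $x_i\ge z_i-r$. We may also assume that $\gamma(n)\le z-r\mathbf 1$ at arbitrarily late times. To leave $\{x\le z\}$ afterwards, some coordinate would have to cross $[z_i-r,z_i]$ against a negative drift. This contradicts (12).

(iii) Let $\gamma(n_k)$ converge to the given point. The increment $\eta_i(n')-\eta_i(n)$ lies between $p_0(n'-n)-o(n')$ and $n'-n$. Along a subsequence, the functions $\tau_i(\lfloor n_ke^t\rfloor)-\tau_i(n_k)$ therefore converge locally uniformly to functions with slopes in $[p_0,1/p_0]$. By (12), the paths $\gamma(\lfloor n_ke^t\rfloor)$ have a subsequential limit, and it solves the stated equation. □

For $z\in H$, the Perron–Frobenius theorem gives $u\gg0$ with $Dh(z)u=\mu u$, where $\mu\ne0$ is the rightmost eigenvalue. For small $r>0$,

$$h(z+ru)\ll0\ll h(z-ru)\ \text{ if $z$ is stable},\qquad h(z-ru)\ll0\ \text{ otherwise}.\tag{13}$$

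Let $\Phi$ be the flow of $\dot x=h(x)$. It preserves order, and a solution starting where $h\ge0$ is nondecreasing [12, Chapter 3].

We also use the following structure theorem [3, Proposition 4.1, Theorem 4.2 and the proof of Lemma 3.4]. For a smooth, dissipative, cooperative and irreducible field, there are countably many compact sets $\Gamma$ with these properties:

- Every internally chain transitive set either consists of equilibria that are not linearly unstable or lies in some $\Gamma$.
- Each $\Gamma$ lies in an invariant hypersurface $S$ containing no two distinct ordered points. There are a neighbourhood $\mathcal N$ of $\Gamma$ and a time $T>0$ such that

$$\operatorname{dist}(\Phi_Tx,S)\ge2\operatorname{dist}(x,S),\qquad x\in\mathcal N.\tag{14}$$

**Theorem 2** Under (A1)–(A3), $\gamma(n)$ converges almost surely to a point of $H$ in each of the following cases:

1. $H$ is a single point;
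2. $N=2$;
3. $\pi$ is a.e. constant.

For every $N$ and every rule, it converges to a point of $H$ with positive probability.

Case 1 is akin to Tsitsiklis's theorem for monotone maps [13]. Case 3 adapts the argument of [3] to local clocks.

**Proof** *Case 1.* Let $\bar x$ be the componentwise maximum of $K$. Lemma 4(i) and cooperativity give $h(\bar x)\ge0$. The solution from $\bar x$ increases to the unique equilibrium $x^*$, so $\bar x\le x^*$. Symmetrically, the componentwise minimum of $K$ is at least $x^*$.

*Case 2.* Let $z$ be a maximal point of $K$ in the componentwise order. Since $N=2$, a point of $K$ sharing a coordinate with $z$ is $\le z$. Lemma 4(i) thus gives $h(z)\ge0$.

Suppose $h_1(z)>0$. On the path from $z$ in Lemma 4(iii), $x_1$ initially increases. Meanwhile $h_2(x)\ge-C|x_2-z_2|$ for a constant $C$, so $x_2$ cannot fall below $z_2$. This contradicts maximality. The same applies to $h_2$, so every maximal point lies in $H$.

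If a maximal point $z$ is stable, (13) and Lemma 4(ii) give $K=\{z\}$. Otherwise they show that no point of $K$ is $\ll$ a maximal point. Every point of $K$ lies below a maximal point, so $K$ is contained in finitely many horizontal and vertical lines.

Suppose some point of $K$ has $h_1\ne0$. On a short path from it, $x_1$ is strictly monotone. This path must then be horizontal, so $h_2=0$ along it. That contradicts $\partial h_2/\partial x_1>0$. Likewise $h_2=0$ on $K$. Thus $K$ is a connected subset of the finite set $H$.

*Case 3.* Let $\pi=p$ a.e. Once every route has been used, $\gamma(n)$ a.s. avoids the exceptional null set, by (A1). From then on the routes are i.i.d. with law $p$.

Write (1) as $\gamma(n+1)-\gamma(n)=h(\gamma(n))/(n+1)+\nu(n)$, where

$$\nu_i(n)=\frac{1\{J_{n+1}=i\}(\zeta_{n+1}-\gamma_i(n))-p_ih_i(\gamma(n))}{\eta_i(n)+1}+h_i(\gamma(n))\Big(\frac{p_i}{\eta_i(n)+1}-\frac1{n+1}\Big).$$

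The first term is a martingale difference, and the second is a.s. summable. Hence $\sum_n\nu(n)$ converges a.s., and $K$ is internally chain transitive for $\Phi$ [1].

Fix $\Gamma,S,\mathcal N,T$ as above. Put $n_k=\lceil e^{kT}\rceil$ and $X_k=\gamma(n_k)$. It suffices to show, for each $k_0$, that the event
$$\mathcal E=\{X_j\in\mathcal N\text{ for all }j\ge k_0,\ \operatorname{dist}(X_j,S)\to0\}$$
has probability zero.

The events $A_k=\{|\eta(n_k)-pn_k|\le\sqrt{n_k}\}$ occur infinitely often a.s., by the central limit theorem and the Hewitt–Savage law. Condition on $\mathcal F_{n_k}$, with $k$ large and $A_k$ occurring. For $n\ge n_k$, binomial estimates give
$$E[\eta_i(n)^{-2}]=O(n^{-2}),\qquad E|\eta_i(n)-p_in|^2=O(n).$$
So the first term of $\nu_i(n)$ has variance $O(n^{-2})$, and the second has mean absolute value $O(n^{-3/2})$. The inequalities of Doob, Gronwall and Markov yield a constant $C$ such that, with probability at least $1/2$,

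$$|X_{j+1}-\Phi_TX_j|\le r:=Cn_k^{-1/2}\qquad\text{for all }j\ge k.\tag{15}$$

Let $\Phi^\beta$ be the flow of $h+\beta\mathbf 1$, for $0<\beta\le1$. By cooperativity, $w=\Phi^\beta_tx-\Phi_tx$ is nonnegative and satisfies $\dot w_i\ge\beta-C'w_i$ for a constant $C'$. Hence $\Phi_T^\beta x\ge\Phi_Tx+c_0\beta\mathbf 1$ on the cube, for some $c_0>0$. Take $\beta=5r/c_0$. Since $S$ contains no ordered pair, one of $\Phi_TX_k$ and $\Phi_T^\beta X_k$ is at distance at least $2r$ from $S$.

In the first case let $Q=P$. In the second, let $Q$ have density
$$Z=\prod_{n_k<n\le n_{k+1}}\big(1+\beta\xi_n/\sigma_n^2\big),$$
where $\sigma_n^2$ is the conditional variance in (A1). The factors are positive for large $k$. This change of measure preserves the routing probabilities and raises the mean delays by $\beta$ during that one block. Moreover,
$$EZ^2\le(1+\beta^2/\sigma^2)^{n_{k+1}}\le C'',$$
with $C''$ independent of $k$. The proof of (15) is uniform in $\beta\le1$. It applies under $Q$ with the same $C$, with $\Phi^\beta$ in place of $\Phi$ for $j=k$.

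In either case, with $Q$-probability at least $1/2$, we have $\operatorname{dist}(X_{k+1},S)\ge r$ and the bound (15) holds for all $j>k$. By (14), the distance then stays at least $r$ as long as $X_j\in\mathcal N$, so $\mathcal E$ fails. The Cauchy–Schwarz inequality gives
$$P(\mathcal E^c\mid\mathcal F_{n_k})\ge\frac1{4C''}\quad\text{on }A_k.$$
Lévy's zero-one law now implies $P(\mathcal E)=0$.

*Positive probability.* Since $h(0)\gg0$, the solution from 0 increases to some $z\in H$. This point is stable, for otherwise (13) would keep the solution below $z-ru$. Choose a small box $[z-ru,z+ru]$ containing no other equilibrium.

By (A1) and Doob's inequality, the following event has positive probability. At some time all counts are large and $\gamma$ lies in the concentric box of half the size, and all later partial sums of the noise in (1) are smaller than any prescribed constant. The proof of Lemma 4(ii) then confines $\gamma$ to the box. The argument of Case 1, applied inside the box, gives $\gamma(n)\to z$. □

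**Corollary** Let $N\ge3$. A rule makes $\gamma(n)$ converge almost surely for all delays satisfying (A1)–(A3) if and only if it is a.e. constant.

## 5 Concluding remarks

In [6], route choices oscillate on a logarithmic time scale while the averages are argued to settle. Theorem 1 shows that the oscillation can reach the averages themselves, and that no responsive rule in our class prevents it. The cause is the stepsize $1/\eta_i(n)$, which retains a memory of past routing. With stepsize $1/(n\pi_i)$ on the chosen route for large $n$, the mean field would be exactly $h$ and this mechanism would disappear.

The period of our example is long, and we have not optimized it. We do not claim that its mean delays arise from a particular queuing discipline. Rules without probing, and rules with an internal state such as that of [5], are outside the class treated here.
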